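\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Identification and worst-risk minimization in non-linear structural equation models with random mechanisms and repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A structural equation model with random coefficients can reproduce the observed environments of a non-linear system, but this says nothing about new shifts. We show that the random system itself can be recovered when each unit is recorded in a few environments. The shifts are hidden and may act on the target, and the noise may be arbitrarily confounded. Mechanisms, noise vectors and shifts are independent and light-tailed. Suppose that the system is acyclic with known order, that the noise has full support, and that each mechanism varies between units along at most $D$ unknown functions in general position. Then $D+2$ environments identify the law of the system up to a common relabelling of the noise, whatever the number of variables. If the $D$ functions are known, $D+1$ environments suffice and $D$ do not. For polynomial mechanisms with continuously distributed noise and edge effects, and almost all shift means, $D+2$ environments also identify the causal graph. For non-degenerate linear systems with feedback and $p$ covariates, $p+3$ environments suffice for almost all shift means, and $p+2$ do not. The worst out-of-sample risk of every predictor under every loss is then identified for linear systems, for non-linear systems with generic linearly dependent constant shifts, and for known polynomial features with generic centred shifts. Its minimizer can be estimated consistently for bounded continuous losses and compact classes.
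\end{abstract}

\section{Introduction}

A predictor is often used under stronger perturbations than those present in its training data. Data from several environments show how the system reacts to perturbations, and a structural equation model (SEM) allows that reaction to be extrapolated.

\cite{icp} used invariance across environments to find causal predictors. \cite{backshift} and \cite{dantzig} identified linear causal effects from hidden additive shifts under confounding. Anchor regression \citep{anchor}, causal regularization \citep{kania} and the method of \cite{drig} minimize the worst risk over shifts of bounded strength in a linear SEM. \cite{sola} obtain such a guarantee when the system is linear in a learned representation. \cite{montagna} identify non-linear causal graphs from three environments with independent noise sources. In these works all units share the same mechanisms. \cite{guo} let mechanisms vary between groups, but independently of each other and without hidden confounding.

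\cite{kw} aim at non-linear systems by making the transfer matrix random, and study the worst squared-error risk of linear predictors. They observe that $p+1$ environments of a non-linear system, defined on one probability space, can be fitted exactly by a random matrix. An exact fit that is always available cannot tell us what a new shift will do. This raises the question studied here: from how many environments onward is the random system determined, and is it still determined when the mechanisms are truly non-linear?

The closest results come from panel data. The lemma of \cite{kotlarski} separates a random intercept from unknown noise using two measurements. Building on \cite{chamberlain}, \cite{ab} identify the law of the random coefficients of one equation with strictly exogenous regressors, and \cite{evdokimov} treats one non-linear equation with scalar heterogeneity. \cite{bp} and \cite{tang} give recent distributional results for static and dynamic linear panels. When regressors and noise are confounded, \cite{laage} identifies average effects through observed instruments. For systems of equations observed once, the joint law of the coefficients is in general not identified even with instruments \citep{hhm,masten}.

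We identify the whole law of a confounded non-linear system without observed instruments or exclusion restrictions on the shifts. Section~\ref{sec:model} introduces the model. Section~\ref{sec:id} contains the main result: for acyclic systems of finite rank, the number of environments is governed by the number of random coefficients in a single equation, not by the number of variables. For a known order there is no exceptional set of shifts. Under further conditions we then treat an unknown order and linear feedback, and we give lower bounds. Section~\ref{sec:risk} gives three cases in which the worst risk of all predictors is identified, and estimates its minimizer. We ask more of the data than \cite{kw}: the same unit must be recorded in each environment, and we assume independence and light tails.

Several ingredients are borrowed. Removing random coefficients by a linear relation between periods is the within transformation of \cite{chamberlain} and \cite{ab}. Using a complete block of measurements as a proxy for a latent variable is the idea of \cite{hs}, where completeness is an assumption. The conditional mean of the noise acts as a control function \citep{npv}. The new step is an induction along the causal order, in which completeness is proved for the upstream equations and then used to identify the next one.

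\section{Structural equation model with random mechanisms}
\label{sec:model}

Let $d=p+1$ and let $Z\in\R^d$ collect the target $Y$ and the covariates $X\in\R^p$. The target may be any coordinate. A unit carries a random continuous map $F:\R^d\to\R^d$ such that $I-F$ is a.s.\ a homeomorphism, and we write $T=(I-F)^{-1}$. In environment $i$ the unit satisfies
\begin{equation}\label{sem}
Z^i=F(Z^i)+V^i,\qquad V^i=\epsilon^i+A^i,\qquad 0\le i\le k,
\end{equation}
so that $Z^i=T(V^i)$. Environment $0$ is observational, $A^0=0$. The noise vectors $\epsilon^i$ have a common law, that of $\epsilon$. Noise and shifts are in $L^2$, and
$$F,\ \epsilon^0,\dots,\epsilon^k,\ A^1,\dots,A^k\quad\text{are independent.}$$
The coordinates within each of these objects may be arbitrarily dependent. Hidden confounding can therefore enter through the noise, the shifts and the mechanisms.

We call this collection of laws a \emph{system} $\cS$. Its \emph{observed law} is the joint law of $(Z^0,\dots,Z^k)$. A system is \emph{affine} if $F(z)=Bz+\alpha$ for a random matrix $B$ and a random vector $\alpha$. With $\alpha=0$ these are the equations of \cite{kw}. A random vector $\xi$ is \emph{light-tailed} if $\E e^{c\Vert\xi\Vert}<\infty$ for some $c>0$. Its law is then determined by its moments.

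\subsection{Recursive systems and relabellings}

Write $z_{<j}=(z_1,\dots,z_{j-1})$. A system is \emph{recursive} in the order $1,\dots,d$ if $F_j$ depends only on $z_{<j}$, and if the $V^i$ and the suprema of $\Vert F\Vert$ over bounded sets have finite moments of all orders. Other orders are defined by permuting coordinates. A recursive system has \emph{rank at most $D$} if the following conditions hold.
\begin{itemize}
\item[(R1)] $F_j=f_j+\theta_j^T\phi_j$, where $f_j$ and the \emph{features} $\phi_j$ are non-random continuous functions of $z_{<j}$ with values in $\R$ and $\R^{D_j}$, and $D_j\le D$.
\item[(R2)] The vectors $\theta=(\theta_1,\dots,\theta_d)$ and $V^0,\dots,V^k$ are light-tailed.
\item[(R3)] Almost surely, any $D_j$ of the vectors $\phi_j(Z^0_{<j}),\dots,\phi_j(Z^k_{<j})$ are linearly independent.
\end{itemize}
The general position condition (R3) holds whenever $\epsilon$ has a density and the components of $\phi_j$ are linearly independent and real analytic. Indeed, the observations then have a joint density, and the relevant determinant is a non-zero analytic function. For example, take an acyclic affine system on a fixed graph with at most $s$ parents per variable. If (R2) holds and $\epsilon$ has a density, it has rank at most $s+1$.

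We call $\cS'$ a \emph{relabelling} of $\cS$ if there is a non-random homeomorphism $h$ of $\R^d$ such that
\begin{equation}\label{relabel}
V'^i\eqd h(V^i)\quad(0\le i\le k),\qquad T'\circ h\eqd T.
\end{equation}
The last identity is between random continuous maps on the union of the supports of the $V^i$. The same $h$ serves all units and environments. A relabelling has the same observed law, so data can never exclude it. We call $h$ \emph{unit triangular} if each $h_j(v)-v_j$ depends only on $v_{<j}$.

\subsection{Out-of-sample environments}

We use the sieve of \cite{kw}. For $w\in\R^k$ put $A_w=\sum_iw_iA^i$ and $S_w=\E[A_wA_w^T]$. For $\gamma>0$, let $C^\gamma$ be the set of laws of all shifts $A$ such that
$$\E[AA^T]\preccurlyeq\gamma S_w\quad\text{for some $w$ with }\Vert w\Vert=1.$$
Let $\mathcal Q^\gamma$ be the set of laws of $T(\epsilon+A)$, where $T,\epsilon,A$ are independent and the law of $A$ lies in $C^\gamma$. For a predictor indexed by $\beta$ and a non-negative loss $\ell$, the worst risk is
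$$R^\gamma(\beta)=\sup_{Q\in\mathcal Q^\gamma}\int\ell(\beta,z)\,Q(dz).$$
If $\mathcal Q^\gamma$ is identified, then so is the worst risk of every predictor under every loss.

\section{Identification of the random system}
\label{sec:id}

\subsection{Non-linear recursive systems}

\begin{thm}\label{main}
Let $\cS$ be recursive of rank at most $D$. Let $\cS'$ be recursive in the same order, with the same observed law. Suppose that either
\begin{itemize}
\item[(a)] there are $k+1\ge D+2$ environments and $\epsilon$ has support $\R^d$; or
\item[(b)] there are $k+1\ge D+1$ environments and $F_j'=f_j'+\theta_j'^T\phi_j$ for every $j$, with non-random $f_j'$ and the features of $\cS$.
\end{itemize}
Then $\cS'$ is a relabelling of $\cS$, with $h$ unit triangular.
\end{thm}

In (a), none of $f_j$, $\phi_j$ or the laws of $\theta$, $\epsilon$ and $A^i$ is known, and the competitor $\cS'$ need not have finite rank. The law of $\theta$ is nonparametric in up to $dD$ dimensions, yet the number of environments does not depend on $d$. The case $d=D=1$ of (b) is Kotlarski's lemma for light-tailed variables.

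\begin{proof}[Outline of the proof (full proof in Appendix~\ref{appA})]
We show that any $D$ environments are complete for the coefficients: a square integrable function of $\theta_{<j}$ vanishes if its conditional mean given the first $j-1$ variables in those environments vanishes. Suppose that the first $j-1$ equations have been identified. By spending $D$ environments we can then compute moments of the remaining ones conditionally on the hidden vector $\theta_{<j}$.

One remaining environment gives the conditional mean of equation $j$, which fixes the next coordinate of $h$. Two remaining environments give the conditional covariance kernel of $F_j$, and hence the features. Once the features agree, a linear relation between $D+1$ feature vectors separates each higher moment of the noise from that of the coefficients.
\end{proof}

\subsection{Unknown causal order}

The \emph{graph} of a recursive system has an edge $l\to j$ if $F_j$ depends on $z_l$ with positive probability. A statement holds \emph{for almost all shift means} if it holds after replacing each $A^i$ by $A^i+a_i$, for Lebesgue almost every $(a_1,\dots,a_k)\in\R^{dk}$, with everything else fixed.

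\begin{thm}\label{order}
Let $\cS$ be recursive of rank at most $D$, where $D\ge1$, and let $k+1\ge D+2$. Suppose that
\begin{itemize}
\item the $f_j$ and $\phi_j$ are polynomials, and every variable occurring in $f_j$ also occurs in $\phi_j$;
\item $\theta$ has a Lebesgue density and $\epsilon$ has a positive Lebesgue density.
\end{itemize}
Then the following holds for almost all shift means. If $\cS'$ is recursive in any order and has the observed law of $\cS$, then $\cS$ is recursive in that order too, $\cS'$ is a unit triangular relabelling of $\cS$, and the graph of $\cS'$ contains that of $\cS$.
\end{thm}

The proof is in Appendix~\ref{appB}. The true graph is thus the unique smallest graph compatible with the data. Under these conditions, $s+3$ environments identify the graph of an affine system with at most $s$ parents per variable, even when all variables are confounded and shifted.

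\subsection{A random transfer matrix with feedback}

We next allow cycles, and graphs that differ between units, in an affine system. Each equation now has $D=d+1$ coefficients. Write $\bar z=(1,z^T)^T$, so that
$$\bar Z^i=\bar T\bar V^i,\qquad
\bar T=\begin{bmatrix}1&0\\(I-B)^{-1}\alpha&(I-B)^{-1}\end{bmatrix}.$$
Let $M_m=\E[\bar T^{\otimes m}]$, where $\otimes$ is the Kronecker product. We call the system \emph{non-degenerate} if $\bar T$ and the $V^i$ are light-tailed and every $M_m$ is invertible.

Invertibility is automatic if $B$ is strictly triangular in some fixed order, since $M_m$ is then triangular with unit diagonal. It is also generic under stable feedback. Let $B=tB_0$ with $\Vert B_0\Vert\le\rho<1$, and let $\alpha$ be light-tailed. Then $\det M_m$ is analytic in $|t|<1/\rho$ and equals $1$ at $t=0$, so at most countably many $t\in[0,1]$ are excluded.

\begin{thm}\label{feedback}
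Let $\cS$ be affine and non-degenerate, with $k+1\ge p+3$ environments. For almost all shift means, every affine system with the same observed law is a relabelling of $\cS$. The map $h$ is affine, and \eqref{relabel} holds on all of $\R^d$.
\end{thm}

\begin{proof}
For $0\le i\le D$, let $\bar Z_{-i}$ and $\bar V_{-i}$ be the $D\times D$ matrices with columns $\bar Z^l$ and $\bar V^l$, where $0\le l\le D$ and $l\ne i$. Put
$$H_{i,m}=\E[\bar Z_{-i}^{\otimes m}],\qquad J_{i,m}=\E[\bar Z_{-i}^{\otimes m}\otimes\bar Z^i],\qquad N_{i,m}=\E[\bar V_{-i}^{\otimes m}].$$
Independence gives $H_{i,m}=M_mN_{i,m}$.

The determinant of $N_{i,m}$ is a polynomial in the added means $a=(a_1,\dots,a_k)$. To see that it is non-zero, put $a_0=0$ and choose $a$ so that any $D$ of $\bar a_0,\dots,\bar a_D$ are linearly independent. Evaluate $N_{i,m}$ at $sa$ and multiply it on the left by $\mathrm{diag}(1,s^{-1},\dots,s^{-1})^{\otimes m}$. As $s\to\infty$ the result tends to the invertible matrix $([\bar a_l]_{l\ne i})^{\otimes m}$. Hence, outside a countable union of null sets, all $H_{i,m}$ are invertible. Fix such means.

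Let $\cS'$ be a competitor. Since $\bar T'\bar V'^i$ has all moments and $\bar T'$ is invertible, Fubini's theorem shows that $\bar V'^i$ has all moments. It also shows that the subspace $\{v:\E\Vert\bar T'v\Vert^m<\infty\}$ contains every $\bar V'^i$ a.s. If this subspace were proper, then $\det\bar Z_{-0}=0$ a.s. That is impossible, because $\E\det\bar Z_{-0}$ is the eigenvalue of $H_{0,D}$ on the alternating tensor. So $\bar T'$ has all moments, and $H_{i,m}=M_m'N_{i,m}'$ shows that $M_m'$ is invertible.

In each system replace $(\bar T,\bar V^i)$ by $(\bar TM_1^{-1},M_1\bar V^i)$. This is an affine relabelling, after which $M_1=I$ and $\E\bar V^i=\E\bar Z^i=:\mu_i$. By independence,
$$J_{i,m}=M_{m+1}(N_{i,m}\otimes\mu_i)=M_{m+1}(I\otimes\mu_i)M_m^{-1}H_{i,m},$$
and therefore
\begin{equation}\label{recursion}
M_{m+1}(I\otimes\mu_i)=J_{i,m}H_{i,m}^{-1}M_m,\qquad 1\le i\le D.
\end{equation}
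The vectors $\mu_1,\dots,\mu_D$ are the columns of $H_{0,1}$ and so form a basis. Thus \eqref{recursion} determines all $M_m$ from the observed law, and
\begin{equation}\label{noisemoments}
\E[(\bar V^i)^{\otimes m}]=M_m^{-1}\E[(\bar Z^i)^{\otimes m}],\qquad 0\le i\le k,
\end{equation}
determines the remaining moments. By light tails, the laws of $T$ and of the $V^i$ agree in the two normalized systems.
\end{proof}

If $h(v)=Lv+c$, the conclusion gives $I-B'\eqd L(I-B)$. Suppose that both $B$ and $B'$ have zero diagonal. Then $L_{jj}-\sum_{l\ne j}L_{jl}B_{lj}=1$ a.s. If the off-diagonal entries of each column of $B$ have a joint density, this forces $L=I$, and the law of $B$ itself is identified.

\subsection{Fewer environments}

The first two statements below show that the counts in Theorems~\ref{main}(b) and~\ref{feedback} cannot be lowered. The third shows that additional environments cannot replace repeated measurements.

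\begin{prop}\label{sharp}
Let $D\ge2$.
\begin{itemize}
\item[1)] With $D$ environments, there are two recursive systems of rank at most $D$ that have the same features and observed law but are not relabellings of each other. For a bounded loss, their worst risks differ for every $\gamma>0$.
\item[2)] With $p+2$ environments, every affine system whose noise has a density shares its observed law with an affine system that is not a relabelling of it.
\item[3)] For every $k\ge D$, there are two recursive systems of rank at most $D$, with the same features, that give the same joint law to any $D-1$ environments but are not relabellings of each other.
\end{itemize}
\end{prop}

\begin{proof}
For 1), take $X^i=i$ and $Y^i=W^i$ for $0\le i<D$, with independent standard normal $W^i$. The shifts are $(i,0)$ and the features of $Y$ are $1,x,\dots,x^{D-1}$. The first system has $F=0$ and noise $(0,W^i)$. The second has no noise and $F'(x,y)=(0,\sum_iW^iL_i(x))$, where the $L_i$ are the Lagrange polynomials with nodes $0,\dots,D-1$. Only one of the two noise laws is a point mass, so there is no relabelling. In the first system $Y$ is standard normal throughout $\mathcal Q^\gamma$. In the second, the shift $(-\sqrt\gamma,0)$ makes $Y$ centred normal with variance at least $L_0(-\sqrt\gamma)^2>1$. The worst risks for the loss $\min(y^2,1)$ therefore differ.

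Statement 2) is the exact fit of \cite{kw} with an intercept added. Here $k=d$, and $Z^0,\dots,Z^d$ are a.s.\ affinely independent. Take $T'(v)=Z^0+\sum_iv_i(Z^i-Z^0)$, $\epsilon'=0$ and $A'^i=e_i$, the $i$th unit vector.

For 3), take $d=D+1$ and Gaussian noise and shifts. Let $F_1=0$ and $(F_2,\dots,F_d)^T=\Theta\phi(z_1)$, where $\phi(x)=(1,\dots,x^{D-1})^T$ and $\Theta$ is a random $D\times D$ matrix. Give $\Theta$ the densities $q\pm s\det(\partial/\partial\Theta)\psi$, where $q$ is the standard normal density, $\psi\ne0$ is smooth with compact support, and $s>0$ is small. These densities are distinct and centred, and their characteristic functions agree on singular matrices. Given the $V^i$, the characteristic function of $D-1$ environments involves that of $\Theta$ only at sums of $D-1$ matrices $t_i\phi(V_1^i)^T$, which are singular. Finally, taking expectations in $T'\circ h\eqd T$ would give $h=I$, and hence $\Theta'\eqd\Theta$, a contradiction.
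\end{proof}

\section{Identification and estimation of the worst-risk minimizer}
\label{sec:risk}

\subsection{Identification of the worst risk}

A non-linear relabelling can change the sieve. For example, let $F=0$ and $\epsilon=0$, with standard normal shifts in $\R^2$, and relabel by $h(x,y)=(x,y+x^2)$. Some out-of-sample laws of the new system give $Y$ infinite variance, while none of the original ones does. The next theorem gives three cases in which the out-of-sample laws are unaffected.

\begin{thm}\label{risk}
Let $\cS$ and $\cS'$ be as in Theorem~\ref{main} with $\epsilon$ of full support, or as in Theorem~\ref{order} or~\ref{feedback} with non-exceptional shift means. They have the same set $\mathcal Q^\gamma$, for every $\gamma>0$, in each of the following cases.
\begin{itemize}
\item[1)] Both systems are affine.
\item[2)] In Theorem~\ref{main} or~\ref{order}, both systems have constant shifts. In addition, either both have polynomial mechanisms, or the integer combinations of $A^1,\dots,A^k$ are dense in their linear span.
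\item[3)] In Theorem~\ref{main}, both systems have centred shifts, the $\phi_j$ are polynomials, and $F_j$ and $F_j'$ lie a.s.\ in the span of the components of $\phi_j$. Moreover $A^i=\Lambda_i\xi^i$, where $\xi^i$ is centred and light-tailed with $\E[(\xi^i)^{\otimes m}]\ne0$ for all $m\ge2$, and the $d\times d$ matrices $(\Lambda_1,\dots,\Lambda_k)$ avoid a Lebesgue null set that depends only on the laws of $F$, $\epsilon$ and the $\xi^i$.
\end{itemize}
\end{thm}

By Kronecker's theorem, the density condition in 2) holds for almost all $k$-tuples of shifts in a given subspace of dimension less than $k$. This case covers unknown continuous $f_j$ and $\phi_j$.

\begin{proof}
In all cases \eqref{relabel} holds on $\R^d$, and we may realize $T$ as $T'\circ h$.

For 1), $h=T'^{-1}\circ T$ is affine, say $h(v)=Lv+c$. Thus $\epsilon'\eqd L\epsilon+c$ and $\epsilon'+A'^i\eqd L\epsilon+c+LA^i$. The characteristic function of $\epsilon$ is real analytic, hence non-zero on a dense set, so $A'^i\eqd LA^i$. It follows that $S_w'=LS_wL^T$, and $L$ maps the sieve of $\cS$ onto that of $\cS'$. The claim follows from
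\begin{equation}\label{transfer}
T'(\epsilon'+LA)\eqd T'(h(\epsilon+A))=T(\epsilon+A).
\end{equation}

For 2), we have $h(\epsilon+A^i)\eqd h(\epsilon)+A'^i$. So the unit triangular map $\sigma(v)=h^{-1}(h(v+A^i)-A'^i)$ preserves the law of $\epsilon$. Suppose that its first $j-1$ coordinates are the identity. Then the conditional law of $\epsilon_j$ given $\epsilon_{<j}$ is invariant under translation by $\sigma_j(\epsilon)-\epsilon_j$, which must therefore vanish a.s. Induction, continuity and full support give $\sigma=I$, that is,
$$h(v+A^i)=h(v)+A'^i\quad\text{for all }v.$$
The vectors $a$ for which $h(\cdot+a)-h$ is constant form a closed group. Under the density condition it contains the span of the shifts. It also does so in the polynomial case, because $h=T'^{-1}\circ T$ is then polynomial and $h(v+tA^i)-h(v)-tA'^i$ vanishes for all integer $t$. On this span, $La:=h(v+a)-h(v)$ is additive, continuous and injective, with $LA^i=A'^i$. Every shift in the sieve takes values in the span. Hence the linear map $L$ takes one sieve onto the other, and \eqref{transfer} applies.

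For 3), it suffices to show that $h$ is affine, since the argument for 1) then applies. Let $\mathcal H$ be the space of polynomials that lie a.s.\ in the span of the components of $\phi_j\circ T$. It depends only on the law of $F$, and $\dim\mathcal H\le D$. Let $\mathcal H^i$ consist of those $u\in\mathcal H$ with $\E u(V^l)=\E u(\epsilon)$ for all $l\le i$. Since $h_j(v)-v_j=(F_j-F_j')(T(v))$ and all shifts are centred, the function $h_j(v)-v_j$ belongs to $\mathcal H^k$.

Fix $\Lambda_1,\dots,\Lambda_{i-1}$, and suppose that $\mathcal H^{i-1}$ contains some $u$ of degree $m\ge2$, with leading homogeneous part $u_m$. The polynomial $\Lambda\mapsto\E u(\epsilon+\Lambda\xi^i)-\E u(\epsilon)$ has degree-$m$ part $\E u_m(\Lambda\xi^i)$. At $\Lambda=xy^T$ this equals $u_m(x)\E(y^T\xi^i)^m$, which is non-zero for suitable $x,y$. Thus $\dim\mathcal H^i<\dim\mathcal H^{i-1}$ for almost every $\Lambda_i$. The exceptional sets are semialgebraic and $k\ge D$. By Fubini's theorem, $\mathcal H^k$ contains only affine functions outside a null set.
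\end{proof}

\subsection{Consistency of a minimum distance estimator}

Suppose that we record $n$ independent units. Say that systems converge if the laws of $T$, $\epsilon$ and the $A^i$ converge weakly, where maps carry the topology of locally uniform convergence. Let $\mathfrak M$ be a compact set of systems that contains $\cS$ and on which $\E\Vert A^i\Vert^3$ is bounded. For example, one may let $f_j$ and $\phi_j$ in (R1) range over compact sets of continuous functions, and fix a bound on an exponential moment of $\theta$, $\epsilon$ and the $A^i$.

Let $\hat\cS_n\in\mathfrak M$ minimize, to within $1/n$, the bounded Lipschitz distance between its observed law and the empirical law. Let $\hat R_n^\gamma$ be its worst risk. Let $\hat\beta_n$ minimize $\hat R^\gamma_n$ to within $1/n$ over a compact metric space $\mathcal K$ of predictors, and put $\mathcal B_\gamma=\arg\min_{\beta\in\mathcal K}R^\gamma(\beta)$.

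\begin{thm}\label{consistent}
Let $\ell$ be bounded and continuous on $\mathcal K\times\R^d$. Suppose that Theorem~\ref{risk} applies to every $\cS'\in\mathfrak M$ that has the observed law of $\cS$. Then, for every $\gamma>0$,
$$\sup_{\beta\in\mathcal K}|\hat R_n^\gamma(\beta)-R^\gamma(\beta)|\xrightarrow{a.s.}0
\qquad\text{and}\qquad\dist(\hat\beta_n,\mathcal B_\gamma)\xrightarrow{a.s.}0.$$
\end{thm}

\begin{proof}
The sieve consists of the laws of $(\gamma S_w)^{1/2}\xi$ with $\Vert w\Vert=1$ and $\E[\xi\xi^T]\preccurlyeq I$. These laws of $\xi$ form a weakly compact set. The moment bound makes $S_w$ continuous in $w$ and the system. By the continuous mapping theorem,
$$\E\,\ell\big(\beta,T(\epsilon+(\gamma S_w)^{1/2}\xi)\big)$$
is jointly continuous in the system, $\beta$, $w$ and the law of $\xi$. Maximizing over the last two shows that the worst risk is continuous on $\mathfrak M\times\mathcal K$.

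The observed law is continuous in the system, and the empirical law converges weakly a.s. On that event, every limit point of $\hat\cS_n$ has the observed law of $\cS$, and hence its worst risk by Theorem~\ref{risk}. Compactness gives uniform convergence. Every limit point of $\hat\beta_n$ therefore lies in $\mathcal B_\gamma$.
\end{proof}

\subsection{An explicit estimator for affine systems}

The proof of Theorem~\ref{feedback} gives an estimator that needs only matrix inversion.

\begin{algorithm}
Estimating the moments of a normalized affine system up to order $m$.
\begin{itemize}
\item Replace $\mu_i$, $H_{i,l}$ and $J_{i,l}$, $l<m$, by sample means.
\item Starting from $M_1=I$, solve \eqref{recursion} for $M_2,\dots,M_m$.
\item Compute the moments of the $V^i$ from \eqref{noisemoments}. Subtract the cumulants of $V^0$ to obtain those of the $A^i$.
\end{itemize}
\end{algorithm}

Under the conditions of Theorem~\ref{feedback}, each output is a rational function of finitely many sample moments, and its denominator does not vanish at the truth. It is therefore $\sqrt n$-consistent and asymptotically normal by the delta method. The same holds for the estimated squared-error risk of any polynomial predictor under the shift $A_w$, for any fixed $w\in\R^k$.

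\section{Conclusions}

When units are recorded repeatedly, the random transfer matrix passes from an exact fit that is always available to a generically identified model with one further environment. For non-linear recursive systems of rank at most $D$, with known order and noise of full support, $D+2$ environments identify the system up to a common relabelling, however many variables it has. Under the conditions of Theorems~\ref{order} and~\ref{risk}, they also identify the graph and the worst risk of every predictor. We have not decided whether $D+1$ environments suffice for unknown features, nor whether the worst risk is identified when unknown features are combined with random shifts and noise of full support. Rates of convergence for the non-linear estimator also remain open.

\appendix

\section{Proof of Theorem~\ref{main}}
\label{appA}

When working with equation $j$ we abbreviate
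$$\vartheta=\theta_{<j},\qquad P^i=Z^i_{<j},\qquad U^i=V^i_{<j},\qquad W^i=V^i_j.$$
A set of environments as a superscript collects the corresponding vectors, and $P$ and $U$ collect all of them. We have $P^i=T_\vartheta(U^i)$ for a homeomorphism $T_\vartheta$ determined by $\vartheta$. Thus $(\vartheta,P^i)$ and $(\vartheta,U^i)$ determine each other.

Given $(\vartheta,U)$, the variables $\theta_j,W^0,\dots,W^k$ are independent, with conditional laws that depend only on $\vartheta,U^0,\dots,U^k$ respectively. Let $\Phi$ be the matrix with columns $\phi_j(P^i)$. For $t\in\R^{k+1}$ put
\begin{equation}\label{residual}
\varrho(t)=\sum_it_i\big(Z_j^i-f_j(P^i)\big)=\theta_j^T\Phi t+\sum_it_iW^i.
\end{equation}
Since $f_j$ and $\phi_j$ may grow quickly, conditional expectations are taken on the events where the relevant $P^i$ are bounded. These events are measurable with respect to the conditioning variables, and on them $Z_j^i$ has all moments.

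We first establish completeness. Both lemmas concern a recursive system of rank at most $D$.

\begin{lemma}\label{complete}
Let $\mathcal I$ be a set of at least $D$ environments and let $0\le j\le d$. Suppose that $\eta$ is a function of $\theta_{\le j}$ that lies in $L^q$ for some $q>1$. If $\E[\eta\mid Z^{\mathcal I}_{\le j}]=0$, then $\eta=0$ a.s.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, $\eta$ is constant and the claim is clear. For $j\ge1$, define the symmetric tensors
$$\eta_m=\E[\eta\,\theta_j^{\otimes m}\mid\vartheta],\qquad m\ge0.$$
By H\"older's inequality their entries lie in $L^{q'}$ for $1<q'<q$. We show that they vanish by a second induction, on $m$.

Suppose that $\eta_l=0$ for all $l<m$, and let $t$ be supported on $\mathcal I$. Expanding \eqref{residual} gives
\begin{align*}
\E[\eta\,\varrho(t)^m\mid\vartheta,U]
&=\sum_{l=0}^m\binom ml\big\langle\eta_l,(\Phi t)^{\otimes l}\big\rangle\,
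\E\Big[\Big(\sum_it_iW^i\Big)^{m-l}\,\Big|\,U\Big]\\
&=\big\langle\eta_m,(\Phi t)^{\otimes m}\big\rangle.
\end{align*}
Now condition on $P^{\mathcal I}$. The left side becomes zero, because $\varrho(t)$ and $P^{\mathcal I}$ are functions of $Z^{\mathcal I}_{\le j}$. Hence, almost surely,
$$\big\langle\E[\eta_m\mid P^{\mathcal I}],(\Phi t)^{\otimes m}\big\rangle=0$$
for all rational $t$ supported on $\mathcal I$, and so for all real ones. By (R3), $\Phi t$ ranges over $\R^{D_j}$. A symmetric tensor is determined by its polynomial, so $\E[\eta_m\mid P^{\mathcal I}]=0$. The induction hypothesis for $j-1$ gives $\eta_m=0$.

For bounded measurable $\chi$, the signed measure $\E[\eta\,\chi(\vartheta)1\{\theta_j\in\cdot\}]$ thus has all moments zero. Its total variation has an exponential moment, by (R2) and H\"older's inequality. Its Fourier transform is therefore real analytic and vanishes identically. As $\chi$ is arbitrary, $\eta=0$.
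\end{proof}

The next lemma allows us to condition on the hidden coefficients.

\begin{lemma}\label{condition}
Let $\mathcal J$ be a set of at most $k+1-D$ environments. Let $\zeta$ be a function of $(\vartheta,P^{\mathcal J})$ that is square integrable on every event $\{\Vert P^{\mathcal J}\Vert\le c\}$. If $\E[\zeta\mid P]=0$, then $\zeta=0$ a.s.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the complement of $\mathcal J$. For bounded measurable $\psi$ with bounded support, put $\eta=\E[\zeta\psi(P^{\mathcal J})\mid\vartheta]\in L^2$. The vectors $P^{\mathcal I}$ and $P^{\mathcal J}$ are independent given $\vartheta$, so
$$\E[\eta\mid P^{\mathcal I}]=\E[\zeta\psi(P^{\mathcal J})\mid P^{\mathcal I}]=0.$$
Lemma~\ref{complete} gives $\eta=0$. Thus $\E[\zeta\psi(P^{\mathcal J})\chi(\vartheta)]=0$ for all such $\psi$ and all bounded $\chi$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
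We prove the following statement by induction on $j$.
\begin{itemize}
\item[$(*_j)$] There are a function $\tilde\theta_{\le j}$ of $F'$ and a non-random continuous unit triangular map $g$ of $\R^j$ such that, with $\tilde V^i=g(V'^i_{\le j})$, we have $\tilde\theta_{\le j}\eqd\theta_{\le j}$, $\tilde V^i\eqd V^i_{\le j}$, and a.s.
$$Z_l'^i=f_l(Z'^i_{<l})+\tilde\theta_l^T\phi_l(Z'^i_{<l})+\tilde V_l^i,\qquad l\le j,\quad0\le i\le k.$$
\end{itemize}
The statement $(*_0)$ is empty. Assume $(*_{j-1})$. The triple $(\tilde\theta_{<j},\tilde V,Z'_{<j})$ then has the law of $(\vartheta,U,P)$, and we use the latter symbols in both systems. In $\cS'$, the variables $F_j',V_j'^0,\dots,V_j'^k$ are again independent given $(\vartheta,U)$, with conditional laws that depend only on $\vartheta,U^0,\dots,U^k$ respectively.

We repeatedly use one observation. Compute a conditional moment of $Z_j^0,\dots,Z_j^k$ given $(\vartheta,U)$ in each system. Since the observed laws agree, the difference has conditional mean zero given $P$.

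\medskip\noindent\textit{Step 1: Match the conditional means.}
Put $G_\vartheta(x)=\E[F_j(x)\mid\vartheta]$ and $m_i(U^i)=\E[V_j^i\mid U^i]$. Define $G'_\vartheta$ and $m_i'$ in the same way for $\cS'$. We use regular conditional laws, so that $G_\vartheta$ and $G'_\vartheta$ are a.s.\ continuous by dominated convergence. Lemma~\ref{condition} with $\mathcal J=\{i\}$ gives
\begin{equation}\label{means}
G_\vartheta(P^i)+m_i(U^i)=G'_\vartheta(P^i)+m_i'(U^i)\quad\text{a.s.}
\end{equation}
Since $\vartheta$ and $U$ are independent, there is a value $b$ of $\vartheta$ such that $G_b$ and $G'_b$ are continuous and \eqref{means} holds at $b$ for all $i$ and almost all $U^i$. Define the non-random continuous function $r=(G_b-G_b')\circ T_b$. Using \eqref{means} first at $b$ and then at $\vartheta$, we obtain
$$r(U^i)=m_i'(U^i)-m_i(U^i)=(G_\vartheta-G'_\vartheta)(P^i)\quad\text{a.s.}$$
In $\cS'$, set
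$$\tilde F=F_j'+G_\vartheta-G'_\vartheta,\qquad\tilde W^i=V_j'^i-r(U^i).$$
Then $Z_j'^i=\tilde F(P^i)+\tilde W^i$ a.s. Here $\tilde F$ is a function of $F'$ and $\tilde W^i$ is a function of $V'^i$. Their conditional means are $G_\vartheta$ and $m_i(U^i)$. By Jensen's inequality, $\tilde W^i$ and the local suprema of $|\tilde F|$ have all moments.

\medskip\noindent\textit{Step 2: Match the features.}
We claim that $N=\tilde F-G_\vartheta$ lies a.s.\ in the span of the components of $\phi_j$. In case (b) this is immediate, because $N=F_j'-G'_\vartheta$.

In case (a), Lemma~\ref{condition} applies with $\mathcal J=\{0,1\}$ to the conditional moment of $Z_j^0Z_j^1$. The conditional means already agree, so the conditional covariances agree. Hence
$$\E[N(x)N(y)\mid\vartheta]=\phi_j(x)^T\Cov(\theta_j\mid\vartheta)\,\phi_j(y)$$
holds a.s.\ at $(x,y)=(P^0,P^1)$. Given $\vartheta$, this pair has full support, and both sides are continuous. So the identity holds a.s.\ for all $x,y$.

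By (R3) we can choose points $x_1,\dots,x_{D_j}$ whose feature vectors form a basis. Write $\phi_j(x)=\sum_l\pi_l(x)\phi_j(x_l)$. Each $\pi_l$ is a linear combination of the components of $\phi_j$. The covariance identity shows that $N(x)-\sum_l\pi_l(x)N(x_l)$ has second moment zero. It vanishes a.s.\ for all rational $x$, and hence for all $x$. This proves the claim.

In both cases, therefore, $\tilde F=f_j+\tilde\theta_j^T\phi_j$ for a unique vector $\tilde\theta_j$. It is a function of $F'$, has all moments, and satisfies $\E[\tilde\theta_j\mid\vartheta]=\E[\theta_j\mid\vartheta]$.

\medskip\noindent\textit{Step 3: Match all higher moments.}
Define
\begin{align*}
\Delta_m&=\E[\tilde\theta_j^{\otimes m}\mid\vartheta]-\E[\theta_j^{\otimes m}\mid\vartheta],\\
\delta_{i,m}&=\E[(\tilde W^i)^m\mid U^i]-\E[(W^i)^m\mid U^i].
\end{align*}
These are square integrable and vanish for $m=1$. Let $m\ge2$ and suppose that they vanish at all lower orders. Expand $\E[\varrho(t)^m\mid\vartheta,U]$ in both systems. Every mixed term is a product of lower-order conditional moments and cancels in the difference. Conditioning on $P$ gives, a.s.\ for all $t$,
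\begin{equation}\label{separate}
\big\langle\E[\Delta_m\mid P],(\Phi t)^{\otimes m}\big\rangle+\sum_{l=0}^kt_l^m\,\E[\delta_{l,m}\mid P]=0.
\end{equation}

Fix $i$ and a value of $P$ at which \eqref{separate} and (R3) hold. The other $k\ge D_j$ columns of $\Phi$ span $\R^{D_j}$, so there is a vector $\lambda$ with $\Phi\lambda=0$ and $\lambda_i=1$. Substitute $t=e_i+s\lambda$ and differentiate at $s=0$. The first term in \eqref{separate} does not depend on $s$. Since $m\ge2$, the terms with $l\ne i$ have derivative zero. Thus $\E[\delta_{i,m}\mid P]=0$, and Lemma~\ref{condition} gives $\delta_{i,m}=0$.

Equation \eqref{separate} now yields $\E[\Delta_m\mid P]=0$, because $\Phi$ is onto. Lemma~\ref{complete} gives $\Delta_m=0$.

\medskip\noindent\textit{Step 4: Pass from moments to laws.}
By (R2), the conditional laws of $\theta_j$ given $\vartheta$ and of $W^i$ given $U^i$ are a.s.\ light-tailed, and so are determined by their moments. Hence $(\vartheta,\tilde\theta_j)\eqd(\vartheta,\theta_j)$ and $(U^i,\tilde W^i)\eqd(U^i,W^i)$. Extending $g$ by the coordinate $v_j-r(g(v_{<j}))$ proves $(*_j)$.

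Finally, apply $(*_d)$. Put $h=g^{-1}$, and let $\tilde T$ be the solution map with coefficients $\tilde\theta$. Then $V'^i=h(\tilde V^i)\eqd h(V^i)$ and $\tilde T\eqd T$. Moreover $T'(h(\tilde V^i))=\tilde T(\tilde V^i)$ a.s., and $(T',\tilde T)$ is independent of $\tilde V^i$. By Fubini's theorem and continuity, $T'\circ h=\tilde T$ a.s.\ on the support of each $V^i$. This is \eqref{relabel}.
\end{proof}

\section{Proof of Theorem~\ref{order}}
\label{appB}

Since $\theta$ has a density, we have the following fact. Here $\theta_{-j}$ denotes all coefficients other than $\theta_j$.
\begin{itemize}
\item[$(\dagger)$] If $\theta_j^T\psi(\theta_{-j})$ is a.s.\ equal to a function of $\theta_{-j}$, then $\psi(\theta_{-j})=0$ a.s.
\end{itemize}
In particular, the parents of $j$ are exactly the variables that occur in $\phi_j$. The features are linearly independent polynomials and $\epsilon$ has a density. So (R1)--(R3) hold for all shift means and in every order compatible with the graph.

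\medskip\noindent\textit{Step 1: A necessary condition for an order.}
Fix an order that is incompatible with the graph, and number the variables in that order. Let $j$ be the first variable with a parent that does not precede it. Suppose that some $\cS'$, recursive in this order, has the observed law of $\cS$.

The first $j-1$ equations of $\cS$ form a recursive system of rank at most $D$. Hence $(*_{j-1})$ holds, and so does Lemma~\ref{condition}, which involves only these equations. In the notation of Appendix~\ref{appA}, put
$$\Gamma_{il}(\vartheta,U^i,U^l)=\Cov(Z_j^i,Z_j^l\mid\vartheta,U),\qquad i\ne l.$$
In both systems, the conditional mean of $Z_j^i$ depends only on $(\vartheta,U^i)$, and that of $Z_j^iZ_j^l$ only on $(\vartheta,U^i,U^l)$. By Lemma~\ref{condition}, the two systems have the same $\Gamma_{il}$.

In $\cS'$, $\Gamma_{il}(\vartheta,u,u')$ is the conditional covariance kernel of $F_j'$ at $(T_\vartheta(u),T_\vartheta(u'))$, whatever the pair $i,l$. Each $U^i$ has a positive density. So $\cS$ must satisfy
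\begin{equation}\label{necessary}
\Gamma_{12}(\vartheta,u,u')=\Gamma_{02}(\vartheta,u,u')
\end{equation}
for almost every $\vartheta$ and Lebesgue almost every $(u,u')$. This condition no longer involves $\cS'$.

\medskip\noindent\textit{Step 2: The condition fails for almost all shift means.}
Let $c_i$ consist of coordinates $j,\dots,d$ of the added mean $a_i$, with $c_0=0$. Let $\kappa_i(u,\cdot)$ be the conditional law of $V^i_{\ge j}-c_i$ given $U^i=u$. It does not depend on $c_i$. The $j$th coordinate $T_j(v)$ of the solution map is a polynomial in $(v,\theta)$, so
$$K_\vartheta(v,v')=\Cov(T_j(v),T_j(v')\mid\vartheta)$$
is a polynomial in $(v,v')$. Independence gives
$$\Gamma_{il}(\vartheta,u,u')=\iint K_\vartheta\big((u,x+c_i),(u',x'+c_l)\big)\,\kappa_i(u,dx)\,\kappa_l(u',dx').$$

Suppose that \eqref{necessary} holds on a set of shift means of positive measure. By Fubini's theorem we can fix all their coordinates except $(c_1,c_2)$ so that it holds on a set of $(c_1,c_2)$ of positive measure. By Fubini's theorem again, for almost every $(\vartheta,u,u')$ the polynomial $\Gamma_{12}-\Gamma_{02}$ in $(c_1,c_2)$ vanishes on a set of positive measure, and hence identically. As $\Gamma_{02}$ does not involve $c_1$, we get $\nabla_{c_1}\Gamma_{12}\equiv0$.

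Convolution with a probability law that has all moments preserves the leading homogeneous part of a polynomial, and is therefore injective. Thus $\nabla_xK_\vartheta((u,x),(u',x'))\equiv0$. By continuity this holds for all $u,u'$, for almost every $\vartheta$. Consequently, whenever $v_{<j}=\tilde v_{<j}$,
$$\Var\big(T_j(v)-T_j(\tilde v)\mid\vartheta\big)=0.$$

Now $T_j(v)=f_j(T(v))+\theta_j^T\phi_j(T(v))+v_j$, where $f_j$ and $\phi_j$ are read as functions on $\R^d$. The true graph is acyclic, so $f_j(T(v))$ and $\phi_j(T(v))$ do not involve $\theta_j$. By $(\dagger)$, $\phi_j(T(v))=\phi_j(T(\tilde v))$ a.s. By continuity this holds a.s.\ for all such pairs $v,\tilde v$ at once. The map $T$ is a bijection whose first $j-1$ coordinates are a bijective function of $v_{<j}$. Hence $\phi_j$ depends only on $z_{<j}$, contrary to the choice of $j$.

There are finitely many orders. So, for almost all shift means, the order of every competitor is compatible with the graph, and Theorem~\ref{main}(a) applies in that order.

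\medskip\noindent\textit{Step 3: Recover the edges.}
Write $h_j(v)=v_j+r_j(v_{<j})$. Since \eqref{relabel} holds on $\R^d$, we have $I-F'\eqd h\circ(I-F)$. Thus $F_j'$ has the law of the random function
$$z\mapsto f_j(z)+\theta_j^T\phi_j(z)-r_j\big(z_{<j}-F_{<j}(z)\big),$$
whose last term does not involve $\theta_j$. Suppose that $F_j'$ a.s.\ does not depend on $z_l$. Applying $(\dagger)$ to any two points that differ only in coordinate $l$ shows that $\phi_j$ does not depend on $z_l$. Every edge of $\cS$ is therefore an edge of $\cS'$. \qed

\end{document}
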